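\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{\indent Theorem}[section]
\newtheorem{proposition}[theorem]{\indent Proposition}
\newtheorem{corollary}[theorem]{\indent Corollary}
\newtheorem{EXAMPLE}{\indent Example}[section]
\newtheorem{definition}{\indent Definition}[section]
\newenvironment{example}{\begin{EXAMPLE}\rm}{\rm\end{EXAMPLE}}

\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cQ}{{\mathcal{Q}}}
\newcommand{\lsf}{{\mathsf{L}}}
\newcommand{\dist}{{\mathsf{d}}}
\newcommand{\sE}{{\mathsf{E}}}
\newcommand{\Sn}{{\mathbb S}_n}
\newcommand{\bu}{{\mathbf{u}}}
\newcommand{\bv}{{\mathbf{v}}}
\newcommand{\bx}{{\mathbf{x}}}
\newcommand{\vol}{\operatorname{vol}}

\title{The Plotkin Threshold for Permutation Codes\\ in Ulam Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
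\maketitle

\begin{abstract}
The distance at which permutation codes in the Ulam metric cease to have
bounded size is determined asymptotically. First, a Plotkin-type bound is
proved: for every $0<c<\sqrt[3]{4}$, the size of a code of length $n$ and
minimum distance $n-\lceil cn^{1/3}\rceil$ is at most a (non-explicit)
constant depending only on $c$. Second, for every $c\ge\sqrt[3]{4}$, explicit
codes of that distance with $(1/3-o(1))\ln n$ codewords are constructed.
Earlier results place the critical value of $c$ between $1$ and $4$. It is
also shown that, for $k\ge2$, a largest code of length $k^3$ and distance
$k^3-k$ has four codewords.
\end{abstract}

\section{Introduction}

In a flash memory with rank modulation, data are represented by the order of
the cell charges, and so a codeword is a permutation~\cite{jiang}. If one cell
gains or loses too much charge, then one symbol of this permutation moves to
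another position. The Ulam distance counts such moves. Codes in this metric
were proposed for flash memories in~\cite{farnoud}. Further bounds on their
size appear in~\cite{abiad},~\cite{GLRS}, and explicit codes of large distance
appear in~\cite{GHK}.

G\"olo\u{g}lu, Lember, Riet and Skachek~\cite{GLRS} examined codes of length
$n$ and large distance from two sides. Their probabilistic bounds give
$\exp(\Omega(\sqrt n))$ codewords at distance $n-c\sqrt n$, for $c>2$. Their
table of optimal codes shows that, closer to the diameter, the size drops to
$4$ and then to $2$. This leads us to ask \emph{where exactly the range of
bounded code sizes ends}. For binary codes in the Hamming metric, the answer
is given by the Plotkin bound~\cite{plotkin}: at a fixed relative distance
$\delta$, the size is bounded if and only if $\delta>1/2$.

Known results on common subsequences~\cite{BBH},~\cite{BH},~\cite{BZ} imply
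that in the Ulam metric the transition occurs at distance $n-cn^{1/3}$, for
some $c$ between $1$ and $4$. In this work, we show that it occurs at
\[
c=\sqrt[3]{4}=1.587\ldots \; ,
\]
and that at the critical value itself the size is already unbounded. Both
ends of the known interval have to be moved. For the upper bound on the code
size, we estimate the number of symbols by a Jacobian, and we interpret the
Jacobian by means of cyclic triples in a tournament. The number $4$ appears
because asymptotically at most a quarter of the triples can be cyclic. This
proof uses compactness, and it gives no explicit bound on the size. For the
lower bound, we construct codes by modular multiplication.

\section{Notation}

Let $[n]\triangleq\{1,2,\ldots,n\}$, and let $\Sn$ be the set of permutations
of $[n]$. We identify $\sigma\in\Sn$ with the word
$[\sigma(1),\ldots,\sigma(n)]$, so that the symbol $a$ stands in position
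$\sigma^{-1}(a)$. We write $\lsf(\sigma,\tau)$ for the largest length of a
common subsequence of $\sigma$ and $\tau$.

\begin{definition}
The \emph{Ulam distance} between $\sigma,\tau\in\Sn$ is
$\dist_U(\sigma,\tau)=n-\lsf(\sigma,\tau)$. An \emph{$(n,d)$ code} is a subset
of $\Sn$ whose distinct elements are at distance at least $d$. The largest
size of such a code is denoted by $\cA(n,d)$.
\end{definition}

Throughout the paper, $d=n-k$ with $1\le k<n$. Thus, an $(n,n-k)$ code is a
set of permutations in which no two have a common subsequence longer than
$k$.

\begin{definition}
Let $\sigma_1,\sigma_2,\ldots\in\Sn$, and let $i\neq j$. The \emph{level}
$\ell_{ij}(a)$ of a symbol $a$ is the largest length of a common subsequence
of $\sigma_i$ and $\sigma_j$ that ends with $a$.
\end{definition}

A function of several variables is called \emph{monotone} if it is
non-decreasing in each of them. For $\bu,\bv\in\mathbb{R}^3$ with $u_i\le v_i$
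for all $i$, the \emph{box} $(\bu,\bv]$ is the set $\prod_{i}(u_i,v_i]$. It is
\emph{dyadic} if all $u_i$ and $v_i$ are dyadic rationals. The symbol $\vol$
and the words ``almost every'' refer to the Lebesgue measure.

\section{Plotkin-type bound for the Ulam metric}

\subsection{Known bounds}

The following observation is due to Beame and Huynh-Ngoc~\cite{BH}, see
also~\cite{BBH}. It extends an argument of Seidenberg~\cite{seidenberg}.

\begin{proposition}\label{prop:inj}
For any $\sigma_1,\sigma_2,\sigma_3\in\Sn$, the map
$a\mapsto(\ell_{12}(a),\ell_{13}(a),\ell_{23}(a))$ is injective.
\end{proposition}
\begin{proof}
Two distinct symbols appear in the same order in two of the permutations, say
in $\sigma_i$ and $\sigma_j$. The later symbol then has the larger level
$\ell_{ij}$.
\end{proof}

Consequently, $\cA(n,n-k)=2$ for $n>k^3$. On the other hand,
\begin{equation}\label{eq:four}
\cA(n,n-k)\ge4 \quad\mbox{for } k<n\le k^3 \; ,
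\end{equation}
see~\cite{BBH},~\cite{BH}. For $3\le M\le\sqrt n$, Beame, Blais and
Huynh-Ngoc~\cite{BBH} constructed $M$ permutations with
$k\le32(Mn)^{1/3}$. Bukh and Zhou~\cite{BZ} improved this to $n^{1/3}$
permutations with $k\le(4+o(1))n^{1/3}$. These results do not decide whether
the code size is bounded when $n/k^3$ lies between $1/64$ and $1$. In this
section, we prove the following bound.

\begin{theorem}\label{thm:upper}
For every $\beta>1/4$, there exists a constant $K(\beta)$ such that
$\cA(n,n-k)\le K(\beta)$ for all $n>k\ge1$ with $n\ge\beta k^3$.
\end{theorem}

Apart from Ramsey's theorem and standard measure theory, we use two known
facts.
\begin{itemize}
\item[(F1)] (de Finetti and Ryll-Nardzewski, see~\cite[Theorem~1.1]{kallenberg}.)
Let $X_1,X_2,\ldots$ be an infinite sequence of random variables in $[0,1]$.
Assume that, for all $r$ and all $i_1<\cdots<i_r$, the vectors
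$(X_{i_1},\ldots,X_{i_r})$ and $(X_1,\ldots,X_r)$ have the same law. Then there
is a random probability measure $\nu$ such that, given $\nu$, the $X_i$ are
independent with law $\nu$.
\item[(F2)] (See~\cite{CC}.) A monotone function $g:[0,1]^2\to\mathbb{R}$ is
(totally) differentiable at almost every point.
\end{itemize}

\subsection{Counting symbols by volume}

Let $\sigma_1,\sigma_2,\ldots$ be distinct codewords of an $(n,n-k)$ code. Put
$\xi_i(a)\triangleq\sigma_i^{-1}(a)/n$. We regard the $\xi_i$ as random
variables, by choosing $a\in[n]$ uniformly. For $i<j$ and $x,y\in[0,1]$, let
$k\cdot g_{ij}(x,y)$ be the largest length of a common subsequence of the first
$\lfloor xn\rfloor$ entries of $\sigma_i$ and the first $\lfloor yn\rfloor$
entries of $\sigma_j$. Then $g_{ij}$ is monotone, with values in $[0,1]$.
Define
\[
G(\bx)\triangleq\big(g_{12}(x_1,x_2),\,g_{13}(x_1,x_3),\,g_{23}(x_2,x_3)\big)\; .
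\]

\begin{proposition}\label{prop:vol}
Let $\cQ$ be a finite family of boxes in $[0,1]^3$, and let $W$ be their
union. Then,
\[
\frac{n}{k^3}\,P\big((\xi_1,\xi_2,\xi_3)\in W\big)\le
\vol\bigcup_{(\bu,\bv]\in\cQ}\big(G(\bu),G(\bv)\big] \; .
\]
\end{proposition}
\begin{proof}
Assign to the symbol $a$ the cube
\[
C_a\triangleq\prod_{1\le i<j\le3}
\Big(\frac{\ell_{ij}(a)-1}{k},\frac{\ell_{ij}(a)}{k}\Big] \; .
\]
These cubes have volume $k^{-3}$, and they are disjoint by
Proposition~\ref{prop:inj}. Assume that $u_i<\xi_i(a)\le v_i$ for $i=1,2,3$.
Any common subsequence of the prefixes given by $u_i$ and $u_j$ can be extended
by $a$. Any common subsequence ending with $a$ lies in the prefixes given by
$v_i$ and $v_j$. Hence,
\[
k\,g_{ij}(u_i,u_j)+1\le\ell_{ij}(a)\le k\,g_{ij}(v_i,v_j) \; ,
\]
that is, $C_a\subseteq(G(\bu),G(\bv)]$. The claim follows by comparing
volumes.
\end{proof}

\subsection{Asymptotic version of the volume bound}

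Next, we let the number of codewords grow. The measure $\nu$ below describes
how the positions of one random symbol are spread over the codewords. It plays
the role of the variables $X_{1,a},\ldots,X_{n,a}$ in the integer program
of~\cite{GLRS}.

\begin{proposition}\label{prop:limit}
Let $\beta>0$. Assume that $\cA(n,n-k)$ is unbounded over the pairs with
$n\ge\beta k^3$. Then there exist a monotone function $g:[0,1]^2\to[0,1]$ and a
random probability measure $\nu$ on $[0,1]$ with the following properties. For
every interval $I\subseteq[0,1]$, the mean $\sE[\nu(I)]$ is the length of $I$.
For every finite family $\cQ$ of dyadic boxes in $[0,1]^3$ with union $W$,
\begin{equation}\label{eq:limit}
\beta\,\sE\big[\nu^{\otimes3}(W)\big]\le
\vol\bigcup_{(\bu,\bv]\in\cQ}\big(\Gamma(\bu),\Gamma(\bv)\big] \; ,
\end{equation}
where $\Gamma(\bx)\triangleq(g(x_1,x_2),g(x_1,x_3),g(x_2,x_3))$.
\end{proposition}
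\begin{proof}
Fix $m\ge3$, and let $T_m$ be the set of multiples of $2^{-m}$ in $[0,1]$.
Take a code with $n\ge\beta k^3$, and number its codewords. Color each pair
$i<j$ by the list of the integers
\[
\lfloor m\,g_{ij}(u,v)\rfloor \; ,\qquad u,v\in T_m \; .
\]
For every $r\le m$, color each $r$-tuple $i_1<\cdots<i_r$ by the list of the
integers
\[
\lfloor m\,P(\xi_{i_1}\le u_1,\ldots,\xi_{i_r}\le u_r)\rfloor \; ,
\quad u_1,\ldots,u_r\in T_m \; .
\]
The numbers of colors are bounded in terms of $m$ only. If the code is large
enough, then repeated use of Ramsey's theorem gives $m$ codewords on which all
these colorings are constant. Renumber them $1,\ldots,m$, keeping their order.
Since $n!\ge m$, the length $n$ tends to infinity with $m$.

By compactness and a diagonal argument, there is a subsequence of values of
$m$ along which the following holds. The law of
$(\xi_1,\ldots,\xi_m,0,0,\ldots)$ converges weakly on $[0,1]^{\mathbb N}$ to the
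law of a sequence $(X_1,X_2,\ldots)$, and $g_{12}(u,v)$ converges to a limit
$g(u,v)$ for all dyadic $u,v$. By the first coloring, $g_{13}(u,v)$ and
$g_{23}(u,v)$ have the same limit. Extend $g$ to a monotone function on
$[0,1]^2$, by letting $g(x,y)$ be the supremum of $g(u,v)$ over dyadic
$u\le x$ and $v\le y$.

Each $\xi_i$ is uniform on $\{1/n,2/n,\ldots,1\}$, so each $X_i$ is uniform on
$[0,1]$. Therefore, in any finite number of coordinates, the boundary of a
finite union of boxes is a null set for the limit law, and the probability of
such a union converges. By the remaining colorings, the distribution functions
of $(X_{i_1},\ldots,X_{i_r})$ and $(X_1,\ldots,X_r)$ agree at all dyadic
points, and hence everywhere. Let $\nu$ be given by~(F1). Then
$\sE[\nu(I)]=P(X_1\in I)$ and $\sE[\nu^{\otimes3}(W)]=P((X_1,X_2,X_3)\in W)$.
We obtain~(\ref{eq:limit}) by passing to the limit in
Proposition~\ref{prop:vol}.
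\end{proof}

For the rest of this section, let $\beta$, $g$ and $\nu$ be as in
Proposition~\ref{prop:limit}. For $x\in(0,1)$, let $I_j(x)$ be the interval of
the form $(i2^{-j},(i+1)2^{-j}]$, $i\in\mathbb{Z}$, that contains $x$. Define
\[
f(x)\triangleq\lim_{j\to\infty}2^j\nu(I_j(x))
\]
if the limit exists and is finite, and put $f(x)=0$ for all other real $x$.
This function is jointly measurable in $\nu$ and $x$. By the Lebesgue
differentiation theorem for measures, for every $\nu$ a finite limit exists at
almost every $x\in(0,1)$, and $\int f\le1$.

\begin{proposition}\label{prop:mean}
For almost every $x\in(0,1)$, we have $\sE[f(x)]=1$.
\end{proposition}
\begin{proof}
Put $Z_j=2^j\nu(I_j(x))$, so that $\sE[Z_j]=1$. By Fubini's theorem, for almost
every $x$ we have $Z_j\to f(x)$ with probability one. Write $I_j(x)=(u,v]$, and
apply~(\ref{eq:limit}) to the single box $(u,v]^3$. This gives
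\[
\beta\,\sE[Z_j^3]\le\Big(\frac{g(v,v)-g(u,u)}{v-u}\Big)^3 \; .
\]
The non-decreasing function $t\mapsto g(t,t)$ has a finite derivative at almost
every $x$. At such a point, the right-hand side is bounded in $j$. Thus, the
$Z_j$ are uniformly integrable, and $\sE[f(x)]=\lim_j\sE[Z_j]=1$.
\end{proof}

Let $p\ge0$ and $q\ge0$ be the partial derivatives of $g$ in its first and
second argument. By~(F2), $g$ is differentiable outside a null set, and on that
set we put $p=q=0$. Given $\bx\in(0,1)^3$, we abbreviate $p(x_i,x_j)$ to
$p_{ij}$, and similarly for other functions of two variables. The map $\Gamma$
is differentiable at almost every $\bx$, with
\[
\Gamma'(\bx)=\begin{pmatrix}
p_{12}&q_{12}&0\\ p_{13}&0&q_{13}\\ 0&p_{23}&q_{23}
\end{pmatrix} .
\]
The absolute value of the determinant of this matrix is
\begin{equation}\label{eq:J}
J(\bx)\triangleq p_{12}\,p_{23}\,q_{13}+q_{12}\,q_{23}\,p_{13} \; .
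\end{equation}

\begin{proposition}\label{prop:jac}
Let $\rho(\bx)\triangleq\sE[f(x_1)f(x_2)f(x_3)]$. Then
$\beta\rho(\bx)\le J(\bx)$ for almost every $\bx\in(0,1)^3$.
\end{proposition}
\begin{proof}
Let $\Gamma$ be differentiable at $\bx$, and let
$\Lambda(\bu)=\Gamma(\bx)+\Gamma'(\bx)(\bu-\bx)$. Put $h=2^{-j}$ and
$W_j=\prod_{i}I_j(x_i)$. Divide the cube $W_j$ into dyadic cubes of side $h^2$,
and let $\cQ$ be the family of these cubes. As $j\to\infty$, we have
\[
\Gamma(\bu)=\Lambda(\bv)+o(h) \quad\mbox{and}\quad
\Gamma(\bv)=\Lambda(\bv)+o(h) \; ,
\]
uniformly over $(\bu,\bv]\in\cQ$. Hence, the union in~(\ref{eq:limit}) lies
within distance $o(h)$ of $\Lambda(\overline{W_j})$. The latter set is a
translate of $hR$, where $R=\Gamma'(\bx)[0,1]^3$ is a fixed compact set of
volume $J(\bx)$. It follows that
\[
\beta\,\sE\Big[\prod_{i=1}^3 2^j\nu(I_j(x_i))\Big]\le J(\bx)+o(1) \; .
\]
It remains to apply Fatou's lemma.
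\end{proof}

\subsection{Bound using cyclic triples}

We now average the inequality $\beta\rho\le J$ near the diagonal of the cube.
Fix $h\in(0,1)$. Let $S$ be uniform on $[0,1-h]$, let $U_1,U_2,\ldots$ be
uniform on $[0,1]$, all independent, and put
\[
Y_i\triangleq S+hU_i \; ,\qquad \mathbf{Y}\triangleq(Y_1,Y_2,Y_3) \; .
\]
The vector $\mathbf{Y}$ has a density. Thus, by Proposition~\ref{prop:jac},
\begin{equation}\label{eq:avg}
\beta^{1/4}\,\sE\big[\rho(\mathbf{Y})^{1/4}\big]\le
\sE\big[J(\mathbf{Y})^{1/4}\big] \; .
\end{equation}

\begin{proposition}\label{prop:right}
For every $h\in(0,1)$,
\[
\Big(\sE\big[J(\mathbf{Y})^{1/4}\big]\Big)^4\le\frac{1}{4(1-h)^3} \; .
\]
\end{proposition}
\begin{proof}
Put $w=p+q$ and $\theta=p/w$, with $\theta=1/2$ where $w=0$.
By~(\ref{eq:J}), we have $J=w_{12}w_{13}w_{23}\,\gamma$, where
\[
\gamma\triangleq\theta_{12}\theta_{23}(1-\theta_{13})
+(1-\theta_{12})(1-\theta_{23})\theta_{13} \; .
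\]

For almost all $(U_i,U_j)$, the non-decreasing function
$s\mapsto g(s+hU_i,s+hU_j)$ has the derivative $w(s+hU_i,s+hU_j)$ at almost
every $s\in[0,1-h]$. The function takes values in $[0,1]$, so the integral of
its derivative is at most $1$. Therefore,
\begin{equation}\label{eq:w}
\sE[w(Y_i,Y_j)]\le\frac{1}{1-h} \quad\mbox{for } i<j \; .
\end{equation}

Next, define a random tournament on $[m]$, $m\ge3$. Given $Y_1,\ldots,Y_m$,
orient the pairs $i<j$ independently, from $i$ to $j$ with probability
$\theta(Y_i,Y_j)$, and from $j$ to $i$ otherwise. Every triple of vertices
forms a directed cycle with probability $\sE[\gamma(\mathbf{Y})]$. We use the
classical count of such triples~\cite{KBS}. A non-cyclic triple has exactly one
vertex with edges to both other vertices. The out-degrees $d_i$ have average
$(m-1)/2$, so by convexity the number of cyclic triples is
\[
\binom m3-\sum_{i=1}^m\binom{d_i}{2}\le\frac{m^3-m}{24} \; .
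\]
We take expectations, divide by $\binom m3$, and let $m\to\infty$. This yields
\begin{equation}\label{eq:gamma}
\sE[\gamma(\mathbf{Y})]\le1/4 \; .
\end{equation}
The claim follows from~(\ref{eq:w}), (\ref{eq:gamma}) and H\"older's inequality
for four factors.
\end{proof}

\begin{proposition}\label{prop:left}
Along some sequence $h\to0$, we have
$\liminf\sE[\rho(\mathbf{Y})^{1/4}]\ge1$.
\end{proposition}
\begin{proof}
Take the $U_i$ independent of $\nu$. Translation is continuous in
$L^1(\mathbb{R})$, and $\int f\le1$. By dominated convergence,
\[
\sE\int_0^1|f(s+hU_i)-f(s)|\,ds\to0 \quad\mbox{as } h\to0 \; .
\]
Hence, along some sequence $h\to0$, we have $f(s+hU_i)\to f(s)$ for $i=1,2,3$
and almost all $(\nu,s,U_1,U_2,U_3)$. Apply Fatou's lemma with respect to
$\nu$, then Jensen's inequality and Proposition~\ref{prop:mean}. For almost all
$(s,U_1,U_2,U_3)$, we obtain
\begin{multline*}
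\liminf\rho(s+hU_1,s+hU_2,s+hU_3) \\
\ge\sE[f(s)^3]\ge\big(\sE[f(s)]\big)^3=1 \; .
\end{multline*}
The density of $S$ tends to $1$ at every $s\in(0,1)$. A second use of Fatou's
lemma, with respect to $(s,U_1,U_2,U_3)$, completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Assume that $\cA(n,n-k)$ is unbounded over the pairs with $n\ge\beta k^3$. Then
Proposition~\ref{prop:limit} applies, and~(\ref{eq:avg}) holds for all $h$. By
Propositions~\ref{prop:right} and~\ref{prop:left}, we get $\beta\le1/4$.
\end{proof}

\section{Algebraic bounds}

\subsection{Codes from modular multiplication}

The constructions in~\cite{BBH} and~\cite{BZ} sort the points of a
three-dimensional grid by means of a quadratic polynomial and its derivative.
We borrow from them the use of a quadratic polynomial in the index of the
codeword. Our symbols, however, form a cyclic group, and each codeword is a
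single multiplication. Monotone subsequences of multiples modulo one were
studied earlier in~\cite{BS}.

Let $M\ge3$, and let $D=D_M$ be the least common multiple of
$1,2,\ldots,M-1$. Take an integer $r>D$ that is coprime to $D$, and put
$N=2r^3$. For $t=0,1,\ldots,M-1$, define
\begin{equation}\label{eq:mult}
\mu_t\triangleq D^2+2Drt+2r^2t^2+r^3 \; .
\end{equation}
Since $D$ is even, $r$ and $\mu_t$ are odd. Moreover,
$\mu_t\equiv D^2\pmod r$. Thus, $\mu_t$ is invertible modulo $N$. Let
$y_t(a)\in\{0,\ldots,N-1\}$ be the residue of $\mu_ta$ modulo $N$, and let
$\sigma_t\in\mathbb{S}_N$ be the permutation that has the symbol $a$ in
position $y_t(a)+1$.

Fix $s<t$, and put $\kappa=D/(t-s)$. This is a divisor of $D$, so
$0<\kappa<r$. From~(\ref{eq:mult}),
\begin{align*}
r(\mu_s+\mu_t)&=2D^2r+2Dr^2(s+t)+N(s^2+t^2+r) \; ,\\
\kappa(\mu_t-\mu_s)&=2D^2r+2Dr^2(s+t) \; .
\end{align*}
By subtracting, we see that $N$ divides $(r+\kappa)\mu_s+(r-\kappa)\mu_t$.
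Therefore,
\begin{equation}\label{eq:lambda}
\lambda_{st}(a)\triangleq\frac{(r+\kappa)\,y_s(a)+(r-\kappa)\,y_t(a)}{N}
\end{equation}
is an integer, and $0\le\lambda_{st}(a)<2r$. Both coefficients
in~(\ref{eq:lambda}) are positive, so $\lambda_{st}$ increases strictly along
every common subsequence of $\sigma_s$ and $\sigma_t$. Hence
$\lsf(\sigma_s,\sigma_t)\le2r$, and we have proved the following.

\begin{proposition}\label{prop:constr}
If $M\ge3$ and $r>D_M$ is coprime to $D_M$, then $\cA(2r^3,2r^3-2r)\ge M$.
\end{proposition}

Here $k=2r$, and the length is exactly $k^3/4$.

\begin{example}
For $M=5$, we have $D=12$, and we may choose $r=13$ and $N=4394$. Modulo $N$,
the multipliers are
\[
2341,\quad 2991,\quad 4317,\quad 1925,\quad 209 \; .
\]
For instance, $s=0$ and $t=4$ give $\kappa=3$, and indeed
$16\cdot2341+10\cdot209=9N$. No two of these five permutations have a common
subsequence longer than $26$.
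\end{example}

\subsection{Bounds for general $n$ and $k$}

By deleting the symbols on which some $\lambda_{st}$ is small, we can treat all
large $k$, and also exceed the length $k^3/4$.

\begin{theorem}\label{thm:lower}
Let $M\ge3$ and $k\ge8M^2D_M$. Then $\cA(n,n-k)\ge M$ whenever
\[
k<n\le\Big(\frac14+\frac{1}{8M^2}\Big)k^3 \; .
\]
\end{theorem}
\begin{proof}
The interval $[k/(4M^2),\,k/(2M^2)]$ has length at least $2D$. Choose an
integer $m$ in it with $k+m\equiv2\pmod{2D}$, and put $r=(k+m)/2$. Then
$r\equiv1\pmod D$ and $2D\le r\le3k/4$. Construct
$\sigma_0,\ldots,\sigma_{M-1}$ as above. Delete from all of them every symbol
$a$ such that $\lambda_{st}(a)<m$ for some $s<t$. On the remaining symbols,
each $\lambda_{st}$ takes at most $2r-m=k$ values. So no two of the shortened
words have a common subsequence longer than $k$.

We count the symbols with $\lambda_{st}(a)=i$. Such a symbol is determined by
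$y=y_s(a)$, which satisfies
\[
0\le y\le\frac{iN}{r+\kappa} \; ,\qquad
(r+\kappa)y\equiv iN \pmod{r-\kappa} \; .
\]
Since $r$ and $\kappa$ are coprime, $\gcd(r+\kappa,r-\kappa)\le2$. Thus, any
two such values of $y$ differ by at least $(r-\kappa)/2$. As $\kappa\le r/2$,
their number is at most
\[
1+\frac{2iN}{r^2-\kappa^2}\le1+\frac{16}{3}\,ir \; .
\]
The sum over $0\le i<m$ is at most $\frac83rm^2$. There are fewer than $M^2/2$
pairs $s<t$, so at most $\frac43M^2rm^2\le M^2km^2$ symbols are deleted.

Write $m=zk/M^2$, where $z\in[1/4,1/2]$. Since
$N=(k+m)^3/4\ge(k^3+3k^2m)/4$, the number of remaining symbols is at least
\[
\frac{k^3}{4}+\Big(\frac{3z}{4}-z^2\Big)\frac{k^3}{M^2}
\ge\Big(\frac14+\frac1{8M^2}\Big)k^3 \; .
\]
Keep any $n$ of them, and rename them $1,\ldots,n$. The resulting $M$
permutations are distinct, because $n>k$.
\end{proof}

Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} answer the question
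posed in the introduction.

\begin{corollary}\label{cor:main}
Fix $c>0$, and let $d_n=n-\lceil cn^{1/3}\rceil$. As $n\to\infty$, the size
$\cA(n,d_n)$ stays bounded if and only if $c<\sqrt[3]{4}$. For
$c\ge\sqrt[3]{4}$,
\[
\cA(n,d_n)\ge\big(\tfrac13-o(1)\big)\ln n \; .
\]
\end{corollary}
\begin{proof}
Let $k=\lceil cn^{1/3}\rceil$. If $c<\sqrt[3]{4}$, then
$n/k^3\to c^{-3}>1/4$, and Theorem~\ref{thm:upper} applies. Otherwise,
$n\le k^3/4$. By the prime number theorem, $\ln(8M^2D_M)=(1+o(1))M$. Hence,
Theorem~\ref{thm:lower} applies with $M=(1-o(1))\ln k$.
\end{proof}

\section{Exact values and summary}

The computer search in~\cite{GLRS} gives $\cA(8,6)=4$. This is the first member
of an infinite family of exact values.

\begin{proposition}\label{prop:exact}
For every $k\ge2$, $\cA(k^3,k^3-k)=4$.
\end{proposition}
\begin{proof}
In view of~(\ref{eq:four}), it suffices to exclude five codewords
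$\sigma_1,\ldots,\sigma_5$. Since $n=k^3$, Proposition~\ref{prop:inj} shows that
$(\ell_{ij},\ell_{il},\ell_{jl})$ is a bijection from $[n]$ to $[k]^3$, for any
distinct $i,j,l$. Note that two symbols with the same level $\ell_{ij}$ appear
in opposite orders in $\sigma_i$ and $\sigma_j$.

We claim that the last symbol $a$ of $\sigma_i$ is mapped to $(k,k,1)$. If
$\ell_{ij}(a)<k$, take the symbol $b$ whose level $\ell_{ij}$ is larger by one,
and whose other two levels equal those of $a$. Both $\sigma_i$ and $\sigma_j$
order $a$ and $b$ oppositely to $\sigma_l$, and so they agree on this pair. By
comparing the levels, $b$ follows $a$ in $\sigma_i$, which is impossible. In
the same way, $\ell_{il}(a)=k$. If $\ell_{jl}(a)>1$, take the symbol $b$
obtained by lowering only this level by one. Then $b$ precedes $a$ in
$\sigma_j$ and $\sigma_l$, and so it follows $a$ in $\sigma_i$. This proves the
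claim.

Let $a$ and $b$ be the last symbols of $\sigma_4$ and $\sigma_5$. By the claim,
both have $\ell_{12}=\ell_{13}=\ell_{23}=1$, and thus $a=b$. The claim also
gives $\ell_{14}(a)=k$ and $\ell_{14}(b)=1$, which contradicts $k\ge2$.
\end{proof}

\begin{table}[ht]
\def\arraystretch{1.3}
\begin{center}
\begin{tabular}{l|c|c}
\hline\hline
Length ($n>k\ge2$) & $\cA(n,n-k)$ & Source \\ \hline
$n>k^3$ & $2$ & \cite{BH} \\
$n=k^3$ & $4$ & Prop.~\ref{prop:exact} \\
$n\ge\beta k^3$, fixed $\beta>1/4$ & $\le K(\beta)$ & Thm.~\ref{thm:upper} \\
$n\le k^3/4$ & $\ge(1-o(1))\ln k$ & Thm.~\ref{thm:lower} \\
$n\le\beta k^3$, fixed $\beta<1/64$ & $\Omega(k)$ & \cite{BZ} \\
\hline\hline
\end{tabular}
\end{center}
\caption{Code sizes near the diameter of the Ulam metric.}
\label{tab:summary}
\end{table}

The bounds are collected in Table~\ref{tab:summary}. Two questions remain open.
The first is the growth of the best constant $K(1/4+\varepsilon)$ as
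$\varepsilon\to0$. Theorem~\ref{thm:lower} shows that it is at least
$\lfloor(8\varepsilon)^{-1/2}\rfloor$, while our proof gives no upper estimate.
The second is whether the code size is at least a positive power of $n$ for
every $c>\sqrt[3]{4}$, as it is for $c>4$ by~\cite{BZ}.

\end{document}
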